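# A Short Proof of the Hierarchy of Lower Bounds for Stochastic Mixed-Integer Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sandıkçı, Kong and Schaefer bound a two-stage stochastic mixed-integer program with finitely many scenarios by averaging the optimal values of all subproblems that contain a reference scenario and $k$ further scenarios. Their main theorem says that these bounds dominate the wait-and-see bound, are nondecreasing in $k$, and end at the optimal value of the extensive form, which includes the constraints of the reference scenario. We give a short proof. With one copy of the first-stage decision for each ordering of the scenarios, the bounds become, up to a common constant, the minima of a single function over nested sets. The proof uses one elementary count. It allows unequal probabilities, integer variables in both stages, and infeasible or unbounded subproblems.

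## 1 Introduction

Consider a two-stage stochastic mixed-integer program (SMIP) in extensive form:

$$
(EF)\qquad
\begin{aligned}
RP=\inf\quad & c^Tx+\sum_{i=0}^K p_i d_i^Ty_i\\
\text{s.t.}\quad & Ax=b,\quad x\in\mathbb X,\\
& T_ix+W_iy_i=h_i,\quad y_i\in\mathbb Y,\qquad i=0,1,\dots,K.
\end{aligned}
$$

The sets $\mathbb X$ and $\mathbb Y$ impose nonnegativity and any integrality restrictions. Scenario $i$ has data $(d_i,T_i,W_i,h_i)$ and probability $p_i$. The probabilities sum to one, and $p_i>0$ for $i\in S\equiv\{1,\dots,K\}$, where $K\ge1$. Scenario $0$ is the *reference scenario*. It may lie outside the support, in which case $p_0=0$. As in [15], its constraints belong to $(EF)$ in either case (see Section 3.3).

The recourse cost and the optimal value of scenario $i$ alone are

$$
\begin{aligned}
Q_i(x)&=\inf\{d_i^Ty : T_ix+W_iy=h_i,\ y\in\mathbb Y\},\\
w_i&=\inf\{c^Tx+Q_i(x): Ax=b,\ x\in\mathbb X\}.
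\end{aligned}
$$

The *wait-and-see* bound [7] is $WS=\sum_{i=0}^Kp_iw_i$.

Birge [2] strengthened this bound by pairing each scenario with the reference scenario. Sandıkçı, Kong and Schaefer [15] passed from pairs to groups of any size $k$ and obtained a nondecreasing sequence of bounds $EGSO(k)$. Maggioni, Allevi and Bertocchi [8] extended the sequence to multistage programs. Boland et al. [5] related it to averages over partitions of the scenario set. Maggioni and Pflug [9] derived monotone bounds for general refinement chains from the concavity of the optimal value in the probability measure. Maggioni and Spinelli [10] survey the area.

For nested *partitions* of the scenarios, monotonicity is immediate, because merging two blocks only adds constraints that equate their first-stage decisions (see, e.g., [14]). The groups in $EGSO(k)$ overlap, however. The proofs that we know handle this by comparing each group with all its subgroups of one size less, and then reconciling the weights of the two levels.

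Our approach removes the overlap. We index the copies of the first-stage decision by *orderings* of $S$, and identify two copies when their orderings agree after position $k$. These identifications form nested partitions, and the resulting bound is exactly $EGSO(k)$. We have not found this representation in the literature. The theorem itself is that of [15].

Section 2 recalls the group subproblem. Section 3 proves the theorem and compares the proof with earlier ones. Section 4 interprets the construction and credits related ideas.

## 2 Group Subproblem

Let $\mathcal P_k(S)$ be the family of $k$-element subsets of $S$, and write $\rho(\Gamma)=\sum_{i\in\Gamma}p_i$.

**Definition 1** ([15]) *For nonempty $\Gamma\subseteq S$, the group subproblem is*

$$
(GR(\Gamma))\qquad
\begin{aligned}
z^*(\Gamma)=\inf\quad & c^Tx+p_0d_0^Ty_0+(1-p_0)\sum_{i\in\Gamma}\frac{p_i}{\rho(\Gamma)}d_i^Ty_i\\
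\text{s.t.}\quad & Ax=b,\quad x\in\mathbb X,\\
& T_ix+W_iy_i=h_i,\quad y_i\in\mathbb Y,\qquad i\in\Gamma\cup\{0\}.
\end{aligned}
$$

Optimal values may be infinite. We use the conventions $\inf\emptyset=+\infty$, $(+\infty)+(-\infty)=+\infty$ and $0\cdot(\pm\infty)=0$. Under them, the infimum of a finite sum of functions of separate variables is always the sum of the infima.

Put

$$
\begin{aligned}
X_0&=\{x\in\mathbb X: Ax=b,\ Q_0(x)<+\infty\},\\
f_i(x)&=c^Tx+p_0Q_0(x)+(1-p_0)Q_i(x),\qquad i\in S.
\end{aligned}
$$

Minimizing over the second-stage variables in Definition 1 and multiplying by $\rho(\Gamma)$ gives

$$
\rho(\Gamma)\,z^*(\Gamma)=\inf_{x\in X_0}\ \sum_{i\in\Gamma}p_if_i(x). \tag{1}
$$

## 3 Lower bounds from group subproblems

**Definition 2** ([15]) *For $1\le k\le K$,*

$$
EGSO(k)=\frac{1}{\binom{K-1}{k-1}(1-p_0)}\sum_{\Gamma\in\mathcal P_k(S)}\rho(\Gamma)\,z^*(\Gamma).
$$

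### 3.1 Properties of $EGSO$

Give each ordering $\pi=(\pi_1,\dots,\pi_K)$ of $S$ its own variable $x_\pi\in X_0$. Call $(\pi_{k+1},\dots,\pi_K)$ the *$k$-tail* of $\pi$; it is empty when $k=K$. Consider

$$
(L_k)\qquad
\begin{aligned}
\inf\quad&\sum_\pi p_{\pi_1}f_{\pi_1}(x_\pi)\\
\text{s.t.}\quad& x_\pi=x_\sigma\quad\text{whenever $\pi$ and $\sigma$ have the same $k$-tail.}
\end{aligned}
$$

Neither the variables nor the objective depend on $k$.

**Lemma 1** *For $1\le k\le K$, the optimal value of $(L_k)$ is $(K-1)!\,(1-p_0)\,EGSO(k)$.*

**Proof.** The program separates into one problem for each $k$-tail. Fix a tail, and let $\Gamma\in\mathcal P_k(S)$ be the set of indices missing from it. The orderings with this tail share one variable, and each $i\in\Gamma$ comes first in $(k-1)!$ of them. By (1), the problem for this tail has value $(k-1)!\,\rho(\Gamma)z^*(\Gamma)$. Each $\Gamma$ arises from $(K-k)!$ tails, so the value of $(L_k)$ is

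$$
(k-1)!\,(K-k)!\sum_{\Gamma\in\mathcal P_k(S)}\rho(\Gamma)z^*(\Gamma)=(K-1)!\,(1-p_0)\,EGSO(k).\qquad\square
$$

**Theorem 1** ([15, Theorem 1]) *For every reference scenario, with $RP$ the optimal value of $(EF)$,*

$$
WS\le EGSO(1)\le EGSO(2)\le\cdots\le EGSO(K)=RP.
$$

**Proof.** *Step (i): $WS\le EGSO(1)$.* This is the usual argument for pairs [2, 3]. For all $x\in X_0$ we have $f_i(x)\ge p_0w_0+(1-p_0)w_i$. Hence $z^*(\{i\})\ge p_0w_0+(1-p_0)w_i$ by (1). Average over $i\in S$ with weights $p_i/(1-p_0)$.

*Step (ii): $EGSO(k)\le EGSO(k+1)$.* Orderings with the same $k$-tail have the same $(k+1)$-tail. Thus $(L_{k+1})$ is $(L_k)$ with additional constraints, and Lemma 1 gives the inequality.

*Step (iii): $EGSO(K)=RP$.* Since $\rho(S)=1-p_0$, we have $EGSO(K)=z^*(S)$, and $GR(S)$ is $(EF)$. $\square$

For example, when $K=3$ the orderings that share a variable are as follows.

| $k$ | Orderings sharing a variable | Corresponding groups |
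|---|---|---|
| 1 | $\{123\},\{132\},\{213\},\{231\},\{312\},\{321\}$ | each singleton, twice |
| 2 | $\{123,213\},\{132,312\},\{231,321\}$ | $\{1,2\},\{1,3\},\{2,3\}$ |
| 3 | all six | $\{1,2,3\}$ |

The groups for $k=2$ overlap, but the sets of orderings that represent them are disjoint.

### 3.2 Earlier proofs

The proof of Step (ii) in [15] uses two counting lemmas and a corollary. Its central lemma is the leave-one-out inequality

$$
k\,\rho(\Gamma)z^*(\Gamma)\ \ge\ \sum_{j\in\Gamma}\rho(\Gamma\setminus\{j\})\,z^*(\Gamma\setminus\{j\}),\qquad|\Gamma|=k+1. \tag{2}
$$

The shortest route we know from earlier work uses the concavity principle of Maggioni and Pflug [9], whose framework is summarized in [6, Section 2.2]. Let $P_\Gamma$ be the scenario distribution in $GR(\Gamma)$. The route has three parts.

1. Verify that $P_\Gamma$ is a mixture of the distributions $P_{\Gamma\setminus\{j\}}$, with weights $\rho(\Gamma\setminus\{j\})/(k\rho(\Gamma))$ that sum to one.
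2. Apply concavity of the optimal value to obtain (2).
3. Sum over $\Gamma$, count each $k$-set $K-k$ times, and match the two normalizations through $k\binom{K-1}{k}=(K-k)\binom{K-1}{k-1}$.

One can instead adapt the monotonicity proof for sample average approximations [11, 13]. This replaces the third part by a symmetry argument, but still rests on the leave-one-out decomposition behind (2).

The proof in Section 3.1 needs no mixture identity, no concavity and no version of (2). Its one count takes place within a single level and produces the coefficient in Definition 2 directly. The comparison between levels is an inclusion of feasible sets.

### 3.3 A reference scenario outside the support

The proof in [15] also identifies $RP$ with the value of $(EF)$. If $p_0>0$, this is the recourse problem on the support. The same is true if $p_0=0$ and scenario $0$ has a feasible recourse for every first-stage decision that is feasible for all the other scenarios.

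In general, the constraints of scenario $0$ cannot be dropped from the definition of $RP$. Take $K=1$, $p_0=0$ and $p_1=1$, and minimize $x$ subject to $x-y_i=h_i$ and $x,y_i\ge0$, with $h_0=1$ and $h_1=0$. Then $EGSO(1)=1$, which is the value of $(EF)$. Without the constraints of scenario $0$, the optimal value is $0$. This is a feature of the statement and applies to any proof of it.

## 4 Discussion

Program $(L_k)$ has a simple interpretation. Draw a scenario $\pi_1\in S$ with probability $p_{\pi_1}/(1-p_0)$, and list the other indices after it in uniformly random order. A decision maker sees only the $k$-tail, chooses $x$, and pays $f_{\pi_1}(x)$. The tail rules out $K-k$ scenarios and leaves the true one among $k-1$ decoys. Lemma 1 says that the optimal expected cost is $EGSO(k)$. The bounds rise with $k$ because fewer scenarios are ruled out.

The ingredients of this picture are classical, and none is needed as a cited result in the proof. Drawing one item with unequal probabilities and the rest uniformly is Midzuno's sampling scheme [12], which selects $\Gamma$ with probability proportional to $\rho(\Gamma)$. That less information cannot lower the optimal cost is the easy direction of Blackwell's comparison of experiments [4]. Forgetting the order of the first $k$ observations is the device behind the reverse martingale property of U-statistics [1]. Our contribution is to combine these ideas into the exact representation of Lemma 1.

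Lemma 1 uses the SMIP only through (1). The monotonicity therefore holds for any set $X_0$ and any extended-real functions $f_i$, with $z^*$ defined by (1). In particular, it covers nonlinear costs and constraints. Since $(L_k)$ has $K!$ copies of the decision, it is a tool for the proof and does not reduce the cost of computing the bounds.
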